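# Exact Tests of Linear Restrictions in Logistic and Poisson Regression with a Small Fixed Ratio of Parameters to Observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The classical chi-bar-square calibration of tests for linear restrictions can fail when the number $p$ of parameters is proportional to the sample size $N$. For logistic and Poisson regression we correct a Newton step by U-statistics and obtain a test that keeps its level for every design matrix and every $N$. Suppose that the covariates are drawn from an unknown sub-Gaussian law, the linear predictor has bounded second moment, and $p\le c_*N$ for a small constant $c_*$. Then the test detects violations at the parametric rate. For a fixed number of independent inequalities it comes arbitrarily close to the classical power if $p/N$ and a tuning constant are small enough. The linear order of $p$ is optimal. We give no efficient algorithm for the exact calibration. Under the same assumptions, however, a polynomial-time version for a fixed number of independent inequalities has a chi-bar-square limit even when $p/N$ does not tend to zero.

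**Key Words:** Generalized linear models (GLM), inequality restrictions, exact tests, chi-bar-square distribution, proportional asymptotics, Newton step, U-statistics.

## 1 Testing Restrictions in Generalized Linear Models

[Kredler (1996)] computes linearly restricted maximum likelihood (ML-) estimates by a sequence of quadratic programs (SQP) and uses them to test inequalities between regression coefficients. He remarks on the difficulty of the accompanying distribution theory. We develop such a theory for the two main natural link models, with a bounded number of observations per parameter.

Given covariates $z_1,\dots,z_N\in\mathbb R^p$, let the responses $y_i$ be independent Bernoulli or Poisson variables with log-likelihood

$$l(\beta)=\sum_i\{y_i z_i^\top\beta-d(z_i^\top\beta)\},\qquad d(\theta)=\log(1+e^\theta)\quad\text{or}\quad d(\theta)=e^\theta. \tag{1}$$

The mean function is $\mu=d'$, and in both cases $|d'''|\le d''\le\mu$. The hypothesis is

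$$\beta\in R=\{\beta\mid A\beta\in D\}, \tag{2}$$

where $A\in\mathbb R^{m,p}$ has rank $m$ and $D\subseteq\mathbb R^m$ is nonempty, closed and convex. Every consistent system of linear equalities and inequalities has this form, with $m$ its rank. We call a test **exact** of level $\alpha$ if its rejection probability, given the covariates, is at most $\alpha$ for every design and every $\beta\in R$.

For fixed $p$, likelihood ratio tests of linear inequalities have chi-bar-square limits, cf. [Wolak (1987)] and [Fahrmeir & Klinger (1994)]. Finite-sample alternatives for normal data are given by [Al Mohamad et al. (2020)] and [Cox & Shi (2023)]. With continuous covariates the usual exact conditional tests in (1) degenerate, because the sufficient statistic determines the sample; see section 6.3 of [Fithian et al. (2014)].

For growing $p$, normality of the ML-estimate requires roughly $p^2=o(N)$, cf. [Portnoy (1988)]. The jackknife reaches about $p^{3/2}=o(N)$ [Lin et al. (2024)]. Higher order corrections reach $p\le N^a$, $a<1$, in various parametric models [Koltchinskii (2022)], and $p\log^2N=o(N)$ for precision matrices and least squares coefficients [Chang & Kuchibhotla (2026)].

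If $p/N$ has a positive limit, the classical theory fails. [Sur et al. (2019)], [Sur & Candès (2019)] and [Zhao et al. (2022)] repair it for Gaussian covariates. The moment method of [Chen et al. (2024)] also relies on knowledge of the covariate law. These results allow larger ratios than ours, but they give no finite-sample level.

Our level guarantee needs nothing beyond (1). The statements on power and limit laws need the following condition.

**Def. 1.1 (Assumption S)**

*The pairs $(z_i,y_i)$ are independent and identically distributed, and follow (1) with parameter $\beta^*$. The matrix $\Sigma=E zz^\top$ is nonsingular, and for some constant $L$*

$$\beta^{*\top}\Sigma\beta^*\le L^2,\qquad \|a^\top z\|_{L^q}\le L\sqrt q\,\|a^\top z\|_{L^2}\quad\text{for all } a\in\mathbb R^p,\ q\ge2.$$

The law of $z$ is otherwise arbitrary and unknown. Its coordinates may be dependent, skewed or discrete, and may include an intercept. No sparsity is assumed. We write

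$$G^*=E[d''(z^\top\beta^*)zz^\top],\qquad V^*=A(G^*)^{-1}A^\top .$$

Under Assumption S and $p\le c_*(L)N$, the exact test of section 2 detects every violation of larger order than $\sqrt{m/N}$ (theorem 2.10). For fixed $m$, a polynomial-time estimate of $A\beta^*$ is asymptotically normal at rate $\sqrt N$, with estimable covariance (theorem 2.11). We know of no earlier result of either kind at a fixed ratio $p/N$ for this class of covariate laws. Section 3 shows that exact tests cannot go beyond the linear order of $p$.

Removing bias by U-statistics is an established idea, cf. [Robins et al. (2008)] and [Kong & Valiant (2018)]. For moment equations see also [Bonhomme et al. (2026)]. Two further arguments give the linear range. We bound the variance of all corrections by solving the estimating equation under *complex* Gaussian noise. We then show that the observed data certify these bounds for every parameter that remains plausible, including parameters that depend on the design.

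## 2 Corrected Newton Step, Distribution Properties

### 2.1 The Test

Let $\Phi(x)=\sum_{l\ge0}\Phi^{(l)}[x,\dots,x]$ be a power series map of $\mathbb C^p$, with symmetric $l$-linear coefficients $\Phi^{(l)}$.

**Def. 2.1 (Corrections, U-Statistics)**

*Let $x(t)=\sum_{k\ge1}t^k\delta_k(\Phi)$ be the formal solution of $x=t\Phi(x)$, that is*

$$\delta_1=\Phi^{(0)},\qquad \delta_k=\sum_{l\ge1}\ \sum_{k_1+\dots+k_l=k-1}\Phi^{(l)}[\delta_{k_1},\dots,\delta_{k_l}]. \tag{3}$$

*Thus $\delta_k$ is a homogeneous polynomial of degree $k$ in $\Phi$. For any homogeneous polynomial $f$ of degree $k$, let $Uf(X_1,\dots,X_n)$ be the average of its symmetric $k$-linear form over all $k$-element subsets of $X_1,\dots,X_n$. Extend $U$ linearly to other polynomials.*

**Def. 2.2 (Local Norm)**

*Let $f(y_1,\dots,y_n)$ be a vector valued polynomial that is affine in each variable. For $s\in\{0,1\}$ put*

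$$M_s(f;y)=\sum_{I\subseteq\{1,\dots,n\},\ |I|\ge s}\ |\partial_If(y)|^2\prod_{i\in I}(1+y_i),\qquad \partial_I=\prod_{i\in I}\frac{\partial}{\partial y_i}.$$

Fix $0<\gamma<\alpha<\frac12$.

**Algorithm CN (Corrected Newton Step)**

**Step 0:** *Pilot.* Let

$$K=p+\lceil\log_2N\rceil,\qquad r=(K/N)^{1/8},\qquad n_0=\lceil\sqrt{KN}\,\rceil .$$

If $K>N/100$, accept. Otherwise set aside two subsamples of size $n_0$. From the first compute the unrestricted ML-estimate $\beta_0$, and from the second

$$G_0=n_0^{-1}\sum_i\min\{d''(z_i^\top\beta_0),1/r\}\,z_iz_i^\top .$$

Accept if $\beta_0$ does not exist uniquely or $G_0$ is singular. The remaining observations form the main sample $i=1,\dots,n$; drop one if necessary to make $n$ even.

**Step 1:** *Corrected step.* With $\mu_{0i}=\mu(z_i^\top\beta_0)$ let

$$(u_i,v_i)=\begin{cases}(y_i,\ \mu_{0i})&\text{(Poisson)},\\ (y_i(1-\mu_{0i}),\ (1-y_i)\mu_{0i})&\text{(logistic)},\end{cases}$$

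$$\Phi_i(x)=x+G_0^{-1}z_i\,(u_i-v_ie^{z_i^\top x}),$$

$$S_k=U\delta_k(\Phi_1,\dots,\Phi_n),\qquad \check\beta=\beta_0+\sum_{k=1}^KS_k .$$

**Step 2:** *Restricted fit.* With $B=\sqrt n\,(AG_0^{-1}A^\top)^{-1/2}A$ compute

$$Q=n\min_{\beta\in R}(\beta-\check\beta)^\top G_0(\beta-\check\beta)=\operatorname{dist}^2(B\check\beta,BR). \tag{4}$$

**Step 3:** *Plausible parameters.* For $\eta\in\mathbb C^p$ define

$$\Phi_{i,\eta}(x)=x+G_0^{-1}z_iv_i(e^{z_i^\top\eta}-e^{z_i^\top x}),\qquad \rho_\eta=\sum_{k=1}^KU\delta_k(\Phi_{1,\eta},\dots,\Phi_{n,\eta})-\eta .$$

With $w_i=n^{-1}BG_0^{-1}z_i$ put

$$H_1=\sum_i|w_i|^4(1+y_i),\qquad H_k=M_1(BS_k;y)\ \ (2\le k\le K),\qquad H_{K+1}=M_0(B\rho_{\beta-\beta_0};y).$$

Let $P_\beta$ be the law of the main responses $Y$ given design and pilot, and let $l$ be their log-likelihood. Let $\mathcal C$ be the set of all $\beta$ with

$$l(\beta_0)-l(\beta)\le\log(2/\gamma),\qquad P_\beta\big(H_k(Y)\le H_k(y)\big)>2^{-k-1}\gamma\quad(1\le k\le K+1). \tag{5}$$

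**Step 4:** *Decision.* With $\sup\emptyset=0$, reject if

$$\hat\alpha:=\gamma+\sup_{\beta\in R\cap\mathcal C}P_\beta\big(Q(Y)\ge Q(y)\big)\le\alpha .$$

Since $u_i-v_i=y_i-\mu_{0i}$, the term $S_1$ is the Newton step with Hessian $nG_0$. Without $S_2,\dots,S_K$, problem (4) would be one SQP subproblem. Step 4 follows [Berger & Boos (1994)], and the first condition in (5) is the split likelihood ratio of [Wasserman et al. (2020)].

Each $S_k$ is affine in every $y_i$ and has degree at most $k$. The same holds for $\rho_\eta$ with degree $K$. For $\eta=\beta-\beta_0$ both models give $E_\beta u_i=e^{z_i^\top\eta}E_\beta v_i$, so $E_\beta\Phi_i=E_\beta\Phi_{i,\eta}$. By independence and multilinearity,

$$E_\beta\check\beta-\beta=E_\beta\,\rho_{\beta-\beta_0}\qquad\text{for every design and every }\beta. \tag{6}$$

**Theorem 2.3 (Level)**

*Algorithm CN is an exact test of level $\alpha$.*

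Proof:
Let $\beta\in R$. As $E_\beta e^{l(\beta_0)-l(\beta)}=1$, the first condition in (5) fails with probability at most $\gamma/2$. The others fail with total probability at most $\sum_{k\ge1}2^{-k-1}\gamma=\gamma/2$. If $\beta\in\mathcal C$, rejection implies $P_\beta(Q(Y)\ge Q(y))\le\alpha-\gamma$, which has probability at most $\alpha-\gamma$. □

### 2.2 Size of the Corrections

For the rest of section 2 we impose Assumption S. The algorithm is invariant under linear reparametrization, so we take $\Sigma=I$. Positive constants $c,C$ depend only on $L$ unless indicated otherwise.

Limits refer to any sequence of problems with the same $L$, with $N\to\infty$ and $p\le c_*N$. The constant $c_*=c_*(L)$ is chosen last, so that $r$ is as small as the proofs require. We abbreviate $\mu_i=\mu(z_i^\top\beta)$ and $\mu_i^*=\mu(z_i^\top\beta^*)$.

**Lemma 2.4 (Localization)**

*We have $cI\le G^*\le CI$. There is a constant $C_1$ such that, with probability tending to one, Step 0 is completed with*

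$$|\beta_0-\beta^*|\le C_1r^2,\qquad \|G_0-G^*\|\le Cr, \tag{7}$$

*and every $\beta\in\mathcal C$ satisfies*

$$|\beta-\beta_0|\le C_1r^2,\qquad \sum_{i=1}^n\big(\sqrt{\mu_i}-\sqrt{\mu_i^*}\big)^2\le Cnr^4. \tag{8}$$

Proof:
By the Paley–Zygmund and Markov inequalities, for large $T=T(L)$ all sets

$$\{z\mid |z^\top\beta^*|\le T,\ \tfrac12\le|z^\top a|\le T\},\qquad|a|=1,$$

have probability at least $c$. This gives the lower bound on $G^*$. The upper bound follows from Hölder's inequality.

These sets have VC dimension $O(p)$. Hence in a sample of size $s\ge CK$ each of them contains at least $cs/2$ points, with probability at least $1-e^{-K}$; see chapter 8 of [Vershynin (2018)]. The score $g$ of this sample at $\beta^*$ has $E|g|^2\le Csp$ and $\operatorname{var}|g|^2\le Cs^2p$. Thus $|g|\le C\sqrt{sK}$ with probability at least $1-C/K$. Integrating $d''$ twice along rays, and using concavity beyond distance one, we obtain for the log-likelihood of this sample

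$$l(\beta^*)-l(\beta^*+x)\ge cs\min\{|x|^2,|x|\}-C\sqrt{sK}\,|x|\qquad\text{for all }x. \tag{9}$$

For $s=n_0$ this shows that $\beta_0$ exists and lies within $C\sqrt{K/n_0}\le Cr^2$ of $\beta^*$. It is unique because the design has full rank.

The covariance bound for independent sub-Gaussian vectors (section 4.6 of the same book) gives $\|G_0-E(G_0\mid\beta_0)\|\le Cr^{-1}\sqrt{K/n_0}\le Cr$ with probability at least $1-2e^{-K}$. Truncation changes $d''$ by at most $r(d'')^2$. Replacing $\beta_0$ with $\beta^*$ costs $Cr^2$. This proves (7).

On the main sample, $l(\beta^*)-l(\beta_0)$ has mean and variance at most $Cnr^4$ given the pilot, and $nr^4\to\infty$. So (5) implies $l(\beta^*)-l(\beta)\le Cnr^4$ on $\mathcal C$, and (9) gives $|\beta-\beta^*|\le Cr^2$. The sum of the Kullback–Leibler divergences of the $n$ responses equals $l(\beta^*)-l(\beta)+g^\top(\beta-\beta^*)\le Cnr^4$. Each divergence is at least $(\sqrt{\mu_i}-\sqrt{\mu_i^*})^2$. □

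On the event (7) we have $\|B\|\le C\sqrt n$. For a radius $\omega>0$ consider the separable Banach space of power series maps with norm

$$\|\Phi\|_\omega=\sum_{l\ge0}\omega^{l-1}\|\Phi^{(l)}\|,$$

where $\|\Phi^{(l)}\|$ is the multilinear operator norm on $\mathbb C^p$.

**Lemma 2.5 (Fixed Point Series)**

*For all $\Phi$ and $h$ in this space,*

$$|\delta_k(\Phi)|\le\omega(2\|\Phi\|_\omega)^k,\qquad |\delta_k'(\Phi)h|\le4^k\omega\|\Phi\|_\omega^{k-1}\|h\|_\omega .$$

*If $\Phi(\eta)=\eta$ and $|\eta|\le\omega/2$, then $\big|\sum_{k\le K}\delta_k(\Phi)-\eta\big|\le2\omega(4\|\Phi\|_\omega)^K$.*

Proof:
For $|t|\,\|\Phi\|_\omega\le\frac12$, the map $t\Phi$ sends the ball $|x|\le\omega/2$ into itself with Lipschitz constant at most $\frac12$. Its unique fixed point there is a uniform limit of iterates, hence holomorphic in $t$. Cauchy's estimate gives the first bound. Applying Cauchy's estimate to $\delta_k(\Phi+th)$ on $|t|=\|\Phi\|_\omega/\|h\|_\omega$ gives the second.

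If $\|\Phi\|_\omega\le\frac14$, then $\eta=\sum_{k\ge1}\delta_k(\Phi)$, and we sum the first bound over $k>K$. Otherwise we sum it over $k\le K$ and add $|\eta|$. □

The next lemma combines the decomposition of [Hoeffding (1948)] with the isometry of [Bargmann (1961)]. Let $X_1,\dots,X_n$ be the values of a square integrable, Banach space valued function at independent, identically distributed observations. Let $\bar X=EX_1$, and let $(e_j)$ be an orthonormal basis of the centred real $L^2$ functions of one observation. With independent standard complex normal variables $\zeta_j$ put

$$h_j=E[X_1e_j],\qquad \Gamma=\sum_{j\le J}\zeta_jh_j,\qquad \Psi=\bar X+\sqrt{2/n}\;\Gamma .$$

**Lemma 2.6 (Complex Gaussian Comparison)**

*For every continuous complex polynomial $f$ of degree at most $n/2$,*

$$E\,Uf=f(\bar X)=Ef(\Psi),\qquad E|Uf-f(\bar X)|^2\le\sup_JE|f(\Psi)-f(\bar X)|^2 .$$

Proof:
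Write $f(\bar X+x)=\sum_jf_j[x,\dots,x]$ with symmetric $j$-linear $f_j$, and let $(n)_j=n!/(n-j)!$. Then

$$Uf=\sum_j\frac1{(n)_j}\sum_{i_1,\dots,i_j\text{ distinct}}f_j[X_{i_1}-\bar X,\dots,X_{i_j}-\bar X]. \tag{10}$$

Terms with different index sets are orthogonal. By Parseval's identity the variance of $Uf$ is

$$\sum_{j\ge1}\frac{j!}{(n)_j}\sum_{l_1,\dots,l_j}|f_j[h_{l_1},\dots,h_{l_j}]|^2 .$$

Distinct monomials in $\zeta$ are orthogonal, and $E|\zeta_1|^{2j}=j!$. So the variance of $f(\Psi)$ is the same expression with all $l_i\le J$ and with $(2/n)^j$ in place of $1/(n)_j$. Finally, $(n)_j\ge(n/2)^j$. □

**Lemma 2.7 (Geometric Decay)**

*Fix a pilot satisfying (7), and take expectations over the main covariates and responses. For unit vectors $a$, for $k\le K$, and for complex $\eta$ with $|\eta|\le2C_1r^2$,*

$$n\operatorname{var}(a^\top S_k)\le C(Cr)^{2k-2},\qquad |ES_k|\le(Cr)^k,\qquad E|\rho_\eta|^2\le(Cr)^{2K}. \tag{11}$$

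*These bounds also hold on half of the main sample. They remain true if $y_i$ is replaced with $\tilde y_i=\mu_i^*\pm\sqrt{1+2\mu_i^*}$, using independent fair signs.*

Proof:
Let $X$ be $\Phi_1$ or $\Phi_{1,\eta}$. The variables $u_1$, $v_1$ and $e^{z_1^\top\eta}$ have bounded moments of each order. Hölder's inequality and the factor $1/l!$ of the exponential series give, for complex unit vectors,

$$\big\|a^\top X^{(l)}[b_1,\dots,b_l]\big\|_{L^q}\le C_q^{\,l+1}. \tag{12}$$

*The mean.* The constant term of $E\Phi_{1,\eta}$ is $O(|\eta|)=O(r^2)$. Its linear coefficient is $I-G_0^{-1}E[v_1z_1z_1^\top]$. This is $O(r)$ by (7), since $|E(v_1\mid z_1)-d''(z_1^\top\beta^*)|\le|\mu_{01}-\mu_1^*|$. The higher coefficients are bounded by (12). Moreover, $E\Phi_1=E\Phi_{1,\beta^*-\beta_0}$. In both cases, therefore, $\|\bar X\|_r\le Cr$. Lemma 2.5 now gives the bound on $ES_k$.

*The noise.* By Bessel's inequality, $a^\top\Gamma^{(l)}[b_1,\dots,b_l]$ is complex normal with standard deviation at most $C_2^{l+1}$. Take a $\frac12$-net of at most $25^p$ unit vectors in each of the $l+1$ arguments. The norm of $\Gamma^{(l)}$ is at most $2^{l+1}$ times the maximum over these nets. Its $L^q$ norm is thus at most $C^{l+1}\sqrt{p(l+1)+q}$. Summing over $l$, we get for all $\omega$ up to some $\omega_0(L)>0$, uniformly in $J$,

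$$\big(E\|\Gamma\|_\omega^q\big)^{1/q}\le\frac{C\sqrt{p+q}}\omega,\qquad \Big\|\sum_j\xi_jh_j\Big\|_\omega\le\frac{C|\xi|}\omega . \tag{13}$$

The second bound follows from (12) by Cauchy–Schwarz. Since $\sqrt{K/n}\le Cr^4$, we conclude that

$$E\|\Psi\|_r^q\le(Cr)^q\qquad(q\le2K).$$

*The variances.* Put $F(\zeta)=a^\top\delta_k(\Psi)$ with $X=\Phi_1$. Lemma 2.5 and (13) give $|\nabla F|\le C4^kn^{-1/2}\|\Psi\|_r^{k-1}$. Orthogonality of monomials gives $E|F-F(0)|^2\le E|\nabla F|^2$. Lemma 2.6 yields the first bound in (11).

*The remainder.* For $X=\Phi_{1,\eta}$ we have $X(\eta)=\eta$ for every observation. Hence $h_j(\eta)=0$ and $\Psi(\eta)=\eta$. Lemmas 2.5 and 2.6, the latter applied to each coordinate, give $E|\rho_\eta|^2\le4r^2\sup_JE(4\|\Psi\|_r)^{2K}\le(Cr)^{2K}$.

We used only $K\le n/4$, the conditional means of the responses, and their moment bounds. This covers the two variants. □

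### 2.3 Bounds Certified by the Data

Lemma 2.7 concerns one parameter and averages over designs. Step 4 needs bounds for one design and all $\beta\in\mathcal C$. The following inequality makes this passage, and it holds for arbitrary means. Related local estimates for polynomials of Gaussian variables appear in [Kelley & Meka (2022)].

**Lemma 2.8 (Local Norm Inequality)**

*Let the $Y_i$ be independent Bernoulli or Poisson variables with arbitrary means $\mu_i$ and variances $\sigma_i^2$. Let $f$ be as in Def. 2.2, of degree at most $k$, and put $M(y)=M_s(f;y)$. Then*

$$\sum_{|I|\ge s}|\partial_If(\mu)|^2\prod_{i\in I}\sigma_i^2\ \le\ EM(Y)\ \le\ \sum_{|I|\ge s}|\partial_If(\mu)|^2\prod_{i\in I}(1+2\mu_i). \tag{14}$$

*With an absolute constant $C$, for all $x\ge0$,*

$$P\big(M(Y)\le x\big)\cdot EM(Y)\le e^{Ck}x. \tag{15}$$

Proof:
The derivative $\partial_If$ does not involve the variables in $I$. Expanding it around $\mu$ gives

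$$EM=\sum_{|I|\ge s}\ \sum_{J\cap I=\emptyset}|\partial_{I\cup J}f(\mu)|^2\prod_{i\in I}(1+\mu_i)\prod_{j\in J}\sigma_j^2 .$$

Now (14) follows from $\sigma_i^2\le\mu_i$.

For (15) we may assume $M\not\equiv0$. A coefficient of highest degree then bounds $M$ below by a positive constant. Separating the sets $I$ that contain $i$, write

$$M(y)=|a_i+y_ib_i'|^2+(1+y_i)|b_i|^2 .$$

Here $a_i,b_i,b_i'$ do not depend on $y_i$, and

$$|b_i'|\le|b_i|,\qquad \sum_i(1+y_i)|b_i|^2\le kM(y).$$

For $y_i\ge1$ let $y^{-i}$ be $y$ with $y_i$ lowered by one. Passing from $y$ to $y^{-i}$ changes $\sqrt M$ by at most $2|b_i|$, and $\sqrt M\ge|b_i|$ at both points. Hence $F=\log M$ satisfies

$$|F(y)-F(y^{-i})|\le\min\Big\{\log9,\ \frac{12|b_i|}{\sqrt{M(y)}}\Big\},\qquad \sum_iy_i\big(F(y)-F(y^{-i})\big)^2\le144k .$$

With $\operatorname{Ent}g=E[g\log g]-Eg\log Eg$, we use the inequality

$$\operatorname{Ent}g\le E\sum_iY_i\big(g(Y)-g(Y^{-i})\big)\big(\log g(Y)-\log g(Y^{-i})\big).$$

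For one Bernoulli variable it follows from $\operatorname{Ent}g\le\operatorname{cov}(g,\log g)$. For one Poisson variable it is the modified logarithmic Sobolev inequality of [Wu (2000)], rewritten by means of $\mu E\phi(Y+1)=E[Y\phi(Y)]$. Subadditivity of entropy gives the general case.

Taking $g=e^{tF}$ with $|t|\le1$ yields $\operatorname{Ent}e^{tF}\le Ckt^2Ee^{tF}$. Equivalently, the derivative of $t^{-1}\log Ee^{tF}$ is at most $Ck$. Integration from $-1$ to $1$ gives $EM\cdot E(1/M)\le e^{2Ck}$. Markov's inequality for $1/M$ proves (15). □

The left side of (14) is $E|f(Y)|^2$ for $s=0$ and $E|f(Y)-Ef(Y)|^2$ for $s=1$. The right side is the same quantity for independent responses with means $\mu_i$ and variances $1+2\mu_i$.

**Lemma 2.9 (Uniform Linearization)**

*Put $W_\beta=B(\check\beta-\beta)$ and $\Lambda_\beta=\sum_iw_i(Y_i-\mu_i)$. Uniformly over $\beta\in\mathcal C\cup\{\beta^*\}$,*

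$$E_\beta|W_\beta-\Lambda_\beta|^2=O_P(mr^2),\qquad E_\beta|W_\beta|^2=O_P(m).$$

*If $m$ is fixed and $p/N\to0$, the Prokhorov distance between the $P_\beta$-law of $W_\beta$ and $N(0,I_m)$ tends to zero in probability, uniformly over the same set.*

Proof:
Fix a pilot satisfying (7). The upper bound in (14) and lemma 2.7 for $\tilde y$ give

$$EH_k\le Cm(Cr)^{2k-2}\quad(2\le k\le K),\qquad EM_0(B\rho_\eta;y)\le Cn(Cr)^{2K}.$$

As a function of $\eta$, the quantity $M_0(B\rho_\eta;y)$ is a sum of squared moduli of entire functions. It is therefore subharmonic on $\mathbb R^{2p}$. Its supremum $\bar H$ over $|\eta|\le C_1r^2$ is at most $4^p$ times its average over the ball of twice that radius. Since $4^pn\le4^K$, we get $E\bar H\le(Cr)^{2K}$.

For $\beta\in\mathcal C$, conditions (5) and inequality (15) imply

$$E_\beta H_k\le C^kH_k(y)/\gamma\qquad(1\le k\le K+1). \tag{16}$$

This includes $k=1$, because $H_1=M_1(f;y)$ for $f(y)=(|w_i|^2y_i)_{i\le n}$. By (6),

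$$W_\beta-\Lambda_\beta=\sum_{k=2}^KB(S_k-E_\beta S_k)+E_\beta B\rho_{\beta-\beta_0}.$$

The lower bound in (14), together with (8) and (16), gives

$$\sup_{\beta\in\mathcal C}\big(E_\beta|W_\beta-\Lambda_\beta|^2\big)^{1/2}\le\gamma^{-1/2}\Big(\sum_{k=2}^KC^k\sqrt{H_k}+C^K\sqrt{\bar H}\Big).$$

For small $r$ the expectation of the right side is at most $Cr\sqrt{m/\gamma}$. At $\beta^*$ we do not need (16), since $E_{\beta^*}H_k$ has the same expectation as $H_k$. This proves the first claim.

Next, $EH_1\le Cm^2/n$. By (16), $\sum_i|w_i|^4(1+\mu_i)=O_P(m^2/n)$ uniformly. Cauchy–Schwarz and (8) then give

$$\sum_i|w_i|^2|\mu_i-\mu_i^*|=O_P(mr^2). \tag{17}$$

Thus $E_\beta|\Lambda_\beta|^2\le\sum_i|w_i|^2\mu_i=O_P(m)$, which proves the second claim.

Now let $m$ be fixed and $p/N\to0$, so that $r\to0$. By (7) and Chebyshev's inequality, $\sum_id''(z_i^\top\beta^*)w_iw_i^\top\to I_m$ in probability. Since $|d'''|\le d''$, (17) shows that $\operatorname{cov}_\beta\Lambda_\beta\to I_m$ uniformly. In both models

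$$\log E_\beta e^{\mathrm it(Y_i-\mu_i)}=-\tfrac12t^2d''(z_i^\top\beta)+O(\mu_i|t|^3)\qquad(|t|\le1).$$

Further, $\max_i|w_i|\to0$, and hence $\sum_i|w_i|^3\mu_i\to0$ uniformly, in probability. So the characteristic functions of $\Lambda_\beta$ converge uniformly in $\beta$ to that of $N(0,I_m)$. The first claim transfers the limit to $W_\beta$. □

### 2.4 Power

We measure the violation of (2) by

$$\Delta^2=N\min_{\beta\in R}(\beta-\beta^*)^\top G^*(\beta-\beta^*).$$

For $R=\{\beta\mid A\beta\le b\}$ the classical benchmark is defined as follows. Let $\xi\sim N(0,I_m)$, $B^*=\sqrt N(V^*)^{-1/2}A$ and $\mathcal K=(V^*)^{-1/2}(-\infty,0]^m$. The law of $\operatorname{dist}^2(\xi,\mathcal K)$ is the **chi-bar-square law** belonging to $V^*$. Define $x^*$ and $\pi^*$ by

$$P\big(\operatorname{dist}(\xi,\mathcal K)>x^*\big)=\alpha-\gamma,\qquad \pi^*=P\big(\operatorname{dist}(B^*\beta^*+\xi,B^*R)>x^*\big).$$

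For fixed $p$, $\pi^*$ is the asymptotic power of the likelihood ratio test of level $\alpha-\gamma$.

**Theorem 2.10 (Power of the Exact Test)**

*Let Assumption S hold.*

*(a) There is $c_*=c_*(L)>0$ such that the power of algorithm CN tends to one whenever $N\to\infty$, $p\le c_*N$ and $\Delta^2/m\to\infty$. The rank $m\le p$ and the set $D$ may vary arbitrarily with $N$.*

*(b) Let $R=\{\beta\mid A\beta\le b\}$ with $A$ of full row rank $m$. For every $\varepsilon>0$ there is $c_\varepsilon=c_\varepsilon(L,m,\alpha,\gamma)>0$ such that the power is at least $\pi^*-\varepsilon$ whenever $p\le c_\varepsilon N$.*

Proof:
(a) For $\beta\in R$ we have $Q\le|W_\beta|^2$. Markov's inequality and lemma 2.9 give $\hat\alpha\le\gamma+O_P(m)/Q(y)$. On the other hand, (7) gives

$$\sqrt{Q(y)}\ge c\Delta-|W_{\beta^*}|=c\Delta-O_P(\sqrt m).$$

Hence $\hat\alpha\to\gamma<\alpha$ in probability.

(b) It suffices to show that the power is at least $\pi^*-o(1)$ along every sequence with $p/N\to0$. Then $n/N\to1$, and by (7) the matrix $B^*$ differs from $B$ by a left factor whose singular values tend to one. So the normal approximation of lemma 2.9 also holds for $B^*(\check\beta-\beta)$. Moreover $\sqrt Q=(1+o(1))\operatorname{dist}(B^*\check\beta,B^*R)$, uniformly in the responses.

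For $\beta\in R$ we have $B^*\beta+\mathcal K\subseteq B^*R$, and therefore

$$\operatorname{dist}(B^*\check\beta,B^*R)\le\operatorname{dist}\big(B^*(\check\beta-\beta),\mathcal K\big).$$

The chi-bar-square law is a mixture of $\chi^2_0,\dots,\chi^2_m$ with weight at most $\frac12$ on $\chi_0^2$. Thus $x^*$ stays in a compact subset of $(0,\infty)$. For fixed $\tau>0$, the probability that $\operatorname{dist}(\xi,\mathcal K)\ge x^*+\tau/2$ stays below $\alpha-\gamma$ by a fixed margin. Consequently, outside an event of vanishing probability, the test rejects whenever $\operatorname{dist}(B^*\check\beta,B^*R)>x^*+\tau$.

By lemma 2.9 at $\beta^*$, the power is therefore at least

$$P\big(\operatorname{dist}(B^*\beta^*+\xi,B^*R)>x^*+2\tau\big)-o(1).$$

A shell of width $2\tau$ around a convex set has standard normal measure at most $C(m)\tau$. Letting $\tau\to0$ completes the proof. □

### 2.5 A Polynomial-Time Version

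At a fixed ratio $p/N$, the terms $S_2,S_3,\dots$ can contribute to the limiting variance. We estimate this variance by half-sampling, cf. [McCarthy (1969)].

For a half $I$ of the main sample, let $\check\beta_I$ be the estimate of Step 1 computed on $I$ with the same pilot. Draw independent random halves $I_0,\dots,I_n$ and put

$$\bar\beta=\tfrac12(\check\beta_{I_0}+\check\beta_{I_0^c}),\qquad \hat V=\tfrac14\sum_{j=1}^nA(\check\beta_{I_j}-\check\beta_{I_j^c})(\check\beta_{I_j}-\check\beta_{I_j^c})^\top A^\top .$$

Let $V=n\operatorname{cov}(A\bar\beta\mid\text{pilot})$.

**Theorem 2.11 (Chi-Bar-Square Limit at a Fixed Ratio)**

*Let Assumption S hold, with $N\to\infty$, $p\le c_*(L)N$ and $m$ fixed. Then*

$$\sqrt n\,V^{-1/2}A(\bar\beta-\beta^*)\xrightarrow{d}N(0,I_m),\qquad V^{-1/2}\hat VV^{-1/2}\xrightarrow{P}I_m,$$

*and $(1-Cr)V^*\le V\le(1+Cr)V^*$ with probability tending to one. Consider the test that compares*

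$$\bar Q=n\min_{x\le b}(A\bar\beta-x)^\top\hat V^{-1}(A\bar\beta-x)$$

*with the upper $\alpha$-quantile of the chi-bar-square law belonging to $\hat V$. Its rejection probability is at most $\alpha+o(1)$ if $A\beta^*\le b$, and tends to $\alpha$ if $A\beta^*=b$.*

*The same conclusions hold for randomized approximations of $\bar\beta$ and $\hat V$ that need only the pilot fit, its predicted means, and $N^{O(1)}$ arithmetic operations.*

Proof:
We argue conditionally on a pilot satisfying (7). By (6) and (11), the bias of $B\check\beta_I$ is at most $C\sqrt n(Cr)^K\to0$. The covariance of $z_1(y_1-\mu_{01})$ is $G^*+O(r)$. Together with (11) this gives the bounds on $V$.

*Normality.* We show that the vectors $B(\check\beta_I-\beta^*)$, for any fixed number of halves, are jointly asymptotically normal along subsequences on which their covariances converge. By (11), the terms with $k>k_0$ have total standard deviation $O(2^{-k_0})$. It therefore suffices to treat bounded $k$, and constants may now depend on $k$.

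Let $f=a^\top\delta_k$ with a real unit vector $a$, and let $\bar\Phi=E\Phi_1$. By (10), $\sqrt n\,a^\top(S_k-ES_k)$ is a linear combination, with bounded coefficients, of sums over distinct indices in $I$ of the form

$$n^{-j/2}\sum g(\Phi_{i_1},\dots,\Phi_{i_j}),\qquad g=n^{(1-j)/2}f_j[\Phi_1-\bar\Phi,\dots,\Phi_j-\bar\Phi],\quad 1\le j\le k. \tag{18}$$

The kernels $g$ are centred in each argument and have two further properties.

(i) *All their moments are bounded.* By (3), $f_j[\cdots]$ is a finite linear combination of terms $a^\top T$, where the vector $T$ is obtained by composing coefficients along a rooted tree. In this tree, $j$ vertices carry different centred observations and the others carry $\bar\Phi$. We claim, for $q\ge2$,

$$\sup_{|a|=1}\|a^\top T\|_{L^q}\le C_qn^{(j-1)/2}\quad(j\ge1),\qquad \big\||T|\big\|_{L^q}\le C_qn^{j/2}\quad(j\ge0).$$

For $j=0$ use (12). For $j\ge1$ the first bound implies the second, since $p\le n$. We prove the first by induction on the tree, noting that the subtrees of the root are independent. If the root is random, condition on all its subtrees and use (12) and the second bound. Otherwise choose a subtree containing a random vertex and condition on the others. Use the first bound for the chosen subtree and the second for the others.

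(ii) *For $1\le s<j$, the operator with kernel $g$ from functions of $s$ arguments to functions of the other $j-s$ has norm $O(n^{-1/4})$.* Put $F(\zeta)=f_j[\Gamma,\dots,\Gamma]$. At the fixed radius $\omega_0$, the form $f_j$ has bounded norm by lemma 2.5, polarization and (12). Thus (13) gives

$$E\big|\nabla^2F\,\overline{\nabla F}\big|^2\le CE\|\Gamma\|_{\omega_0}^{4j-6}\le Cn^{2j-3}.$$

Let $T_s$ be the real array $f_j[h_{l_1},\dots,h_{l_j}]$, arranged as a matrix with $s$ row indices. Wick's formula expands the left side as $\sum_{s=1}^{j-1}a_s\operatorname{tr}(T_sT_s^\top)^2$ with positive integers $a_s$. Indeed, every pairing joins the four arrays in a cycle with multiplicities $s,j-s,s,j-s$, and each $1\le s<j$ occurs. Hence $\|T_s\|^4\le Cn^{2j-3}$, uniformly in $J$. The normalization in (18) gives (ii).

We now use the contraction method, cf. [Nualart & Peccati (2005)]. Expand a joint moment of sums (18). Terms in which an index occurs only once vanish. By (i), the terms in which some index occurs at least three times contribute $O(n^{-1/2})$. The remaining terms correspond to multigraphs whose vertices are the kernels.

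In a connected component with at least three vertices, contract two adjacent kernels along all their common edges. At least one of the two has further edges, so the result has $L^2$ norm $O(n^{-1/4})$ by (ii). By Cauchy–Schwarz the component is negligible. Only pairs of kernels survive, and they give the Gaussian moments.

*Variance estimation.* The two halves of a split are independent, so $E\hat V=V$. Put $Z_j=\frac12B(\check\beta_{I_j}-\check\beta_{I_j^c})$. For halves $I,I'$, the covariance of the terms of order $s$ in (10) equals their variance times $(|I\cap I'|)_s/(n/2)_s$.

For two random splits all four overlaps are $n/4+o_P(n)$. Their contributions to $\operatorname{cov}(Z_1,Z_2)$ have signs $+,-,-,+$ and cancel in the limit. By joint normality, $Z_1$ and $Z_2$ are asymptotically independent. Also $|Z_1|^2$ is uniformly integrable, because its mean converges to that of its limit law. Truncation and Chebyshev's inequality give $n^{-1}\sum_jZ_jZ_j^\top-EZ_1Z_1^\top\to0$ in probability, which is the claim on $\hat V$.

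Under $A\beta^*\le b$, the statistic $\bar Q$ can only increase if $b$ is replaced with $A\beta^*$. The claims on the test now follow from the two limits.

*Computation.* By (11), omitting the terms with $k>\lceil\log_2N\rceil$ changes $B\check\beta_I$ by $o(1)$ in $L^2$. For each remaining $k$ we use a version of colour coding [Alon et al. (1995)]. Draw $k$ disjoint random blocks of size $\ell=\lfloor|I|/k\rfloor$ from $I$. Evaluate the symmetric $k$-linear form of $\delta_k$ at the $k$ block means of the $\Phi_i$. Given the data, the result has expectation $S_k$.

In the orthogonal decomposition, the variance of its term of order $j$ exceeds that in $S_k$ by the factor

$$\frac{(|I|)_j}{(k)_j\,\ell^{\,j}}\le\frac{(2k)^j}{(k)_j}\le(2e)^k=O(N^{2.5}).$$

Averaging $N^3$ draws therefore leaves an error $o(1)$ in $L^2$ after multiplication by $B$. This suffices for both $\bar\beta$ and $\hat V$.

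By polarization, one draw needs $2^k\le2N$ evaluations of $\delta_k$. Each is obtained by iterating $x\leftarrow t\Phi(x)$ a total of $k$ times from $x=0$, in power series arithmetic modulo $t^{k+1}$. This takes polynomially many operations. □

## 3 A GLM with Order Restrictions

Consider the hypothesis

$$H_0:\ \beta_1\le\beta_2\le\beta_3, \tag{19}$$

which [Kredler (1996)] tests for the ship damage data, now with $p-3$ nuisance coefficients. Here $m=2$. If $\hat\varrho$ is the correlation in $\hat V$ and $\bar Q>0$, theorem 2.11 gives the asymptotic p-value

$$\tfrac12P(\chi_1^2\ge\bar Q)+\frac{\arccos\hat\varrho}{2\pi}\,P(\chi_2^2\ge\bar Q).$$

Under Assumption S, theorem 2.10 gives an exact test with power at the scale $N^{-1/2}$ for all $p\le c_*N$. Only the constant in this range can be improved.

**Theorem 3.1 (Optimality of the Linear Order)**

*Let the covariates be standard normal, and let $\beta^*$ be any vector that vanishes outside its first three coordinates. Suppose that $N\to\infty$ with $\liminf p/N>\frac12$ in the logistic model, or with $p\ge N+3$ in the Poisson model. Then every exact test of (19) of level $\alpha$ has power at most $\alpha+o(1)$ at $\beta^*$.*

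Proof:
In the logistic model the vectors $(2y_i-1)(z_{i4},\dots,z_{ip})$ are independent and standard normal. By [Cover (1965)] they lie in an open half-space with probability

$$2^{1-N}\sum_{j\le p-4}\binom{N-1}j\to1 .$$

On this event, let the nuisance coefficients tend to infinity in a separating direction, with $\beta_1=\beta_2=\beta_3=0$. These parameters satisfy $H_0$, and the probability they give to the observed responses tends to one. An exact test can therefore reject these responses with probability at most $\alpha$.

In the Poisson model the nuisance columns almost surely span $\mathbb R^N$. The true conditional law then also arises from a parameter in $H_0$. □

## 4 Conclusion

For logistic and Poisson regression under Assumption S, a bounded number of observations per parameter suffices for exact tests of linear restrictions at the parametric rate. The restrictions enter the test statistic through a single quadratic program. The distribution theory is restored by correcting the Newton step to which that program is applied.

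The results have three limitations. The constant $c_*$ produced by the proofs is very small, and its optimal value remains open. We have no polynomial-time method for Steps 3 and 4, so the computable test of theorem 2.11 keeps its level only asymptotically and on average over designs. Finally, Assumption S with fixed $L$ excludes dummy variables for increasingly rare categories. Such designs are covered by the level guarantee of theorem 2.3, but not by the power statements.
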